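\documentclass[a4paper,12pt]{article}
\usepackage[T1]{fontenc}
\usepackage{amsthm,amsfonts,mathtools,natbib,booktabs,enumitem}

\theoremstyle{definition}
\newtheorem{observation}{Observation}
\newtheorem{assumption}{Assumption}
\theoremstyle{plain}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}
\newtheorem{lemma}{Lemma}

\newcommand{\R}{\mathbb{R}}
\renewcommand{\P}{\operatorname{P}}
\newcommand{\E}{\operatorname{E}}
\newcommand{\Var}{\operatorname{Var}}
\newcommand{\dd}{\mathrm{d}}
\newcommand{\T}{^{\mathsf{T}}}
\newcommand{\indic}[1]{\mathbf{1}(#1)}

\title{Sharp worst-case efficiency bounds for Kaplan--Meier-weighted regression}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A regression with a right-censored outcome can be fitted by weighting whole contributions, by weighting outcomes only, or by using jack-knife pseudo-observations, and none of these is always best. This paper determines how much efficiency can be guaranteed. The setting is linear, exponential or logistic regression with bounded regressors and with censoring that is independent within finitely many strata. The conditional probabilities of staying event-free and of staying uncensored until the time point of interest are at least $q$ and $g$. When the model holds, a fixed convex combination of the first two approaches has asymptotic efficiency at least
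\[
\Big(\frac{\sqrt q+\sqrt g}{1+\sqrt{qg}}\Big)^2
\]
relative to the optimally augmented estimating equation. For risk and time lost outcomes, an atomless covariate distribution and no smoothness assumptions, this constant is asymptotically minimax among all estimators, even if the censoring distribution is known. The corresponding exact constants are also found relative to the semiparametric bound in logistic risk regression, and when the regression model is not assumed to hold.
\end{abstract}

\section{Introduction}

The risk of an event before a time point $t$, and the time lost to it, are natural outcomes for a regression analysis, but censoring leaves them unobserved for some individuals. Three simple remedies use the Kaplan--Meier estimate of the censoring distribution. The individual weighting approach weights each contribution to the estimating equation \citep{Robins1992}. The outcome weighting approach weights the outcome alone \citep{Scheike2008}. The pseudo-observation approach replaces the outcome by a jack-knife value \citep{Andersen2003}.

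For logistic regression, \cite{Blanche2023} showed that either of the first two approaches can have the smaller variance. \cite{Overgaard2024} found the asymptotic variances of all three for general outcomes, noted a common lower bound, and showed that any of them can be best. That paper closes by asking whether much efficiency is to be gained from more advanced methods, or whether stratification will do.

The advanced methods estimate how the timing of events depends on covariates. Examples are the augmented estimators of \cite{Bang2000} and \cite{Blanche2023}, the efficient risk regression of \cite{Martinussen2023}, the pseudo-observations of \cite{Sandqvist2024} and, for recurrent events, the dynamic augmentation of \cite{Cortese2026}. Their theory gives a variance reduction at each fixed distribution, or full efficiency when the timing is estimated well enough. It does not give the fraction of full efficiency that can be guaranteed when nothing is assumed about the timing.

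This fraction is found exactly here, for canonical estimating equations with bounded regressors and censoring that is independent within strata. It depends only on lower bounds $q$ and $g$ for the conditional probabilities of staying event-free and uncensored until $t$. It is achieved, to first order, by a weighted average of the individually weighted and the outcome weighted estimates. For risk and time lost outcomes and an atomless covariate distribution, no estimator achieves more uniformly over the model. For instance, if the model holds and $q=g=1/2$, each of the two unstratified weighting approaches has worst-case efficiency $2/3$ relative to Overgaard's lower bound. Their plain average has $8/9$, and no augmentation, stratification or learning algorithm can guarantee more than $8/9$.

Several ingredients have a history. The combined estimating equation belongs to the augmented class of \cite{Robins1992}, and one-parameter families of censoring corrections were used by \cite{Fan1994}. The maximin efficiency criterion goes back to \cite{Gastwirth1966}. One step below adapts the Kantorovich argument familiar from the efficiency of least squares \citep{Bloomfield1975}. The lower bound uses the idea of \cite{Ritov1990} and \cite{Robins1997} that a nuisance function drawn at random on very small cells cannot be learned. Such constructions have mostly been used to rule out rates of convergence; see \cite{Zeng2024} for a recent example. Here the rate is $n^{-1/2}$ and the constant is at issue. The constants, and the fact that they are attained by such simple estimators, appear to be new.

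Section~\ref{sec:main} contains the setting and the results. Section~\ref{sec:example} gives the worst cases of the three original approaches and some numerical values. Section~\ref{sec:discussion} discusses the scope of the results, and the longer proofs are in Appendix~\ref{sec:appendix}.

\section{Regression analysis with a combined estimating equation}
\label{sec:main}

Let $T>0$ be an event time, $D$ an event type and $X$ the covariates. The outcome $Y=y(T\wedge t,D\indic{T\le t})$ is bounded. It is constant on $\{T>t\}$, and this constant is subtracted, so that
\begin{equation}\label{eq:zero}
Y=0\quad\text{on }\{T>t\}.
\end{equation}
The main examples are the \emph{risk outcome} $Y=\indic{T\le t,D=1}$ and the \emph{time lost outcome} $Y=(1-(T\wedge t)/t)\indic{D=1}$. With a single event type, they are affine functions of the survival indicator and of the restricted survival time.

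The regression model is $\mu(\beta;X)=h(\beta\T\xi)$, where $h$ is the identity, the exponential or the logistic function. The regressor $\xi=\xi(X)\in\R^p$ is bounded, its first coordinate is 1, and $Q=\E(\xi\xi\T)$ is non-singular. The target $\beta(P)$ under a distribution $P$ is the root of $\E(\xi(Y-\mu(\beta;X)))=0$, which is assumed to exist and is then unique. With $\beta=\beta(P)$, write
\[
\mu=\mu(\beta;X),\qquad J=\E(h'(\beta\T\xi)\xi\xi\T),\qquad B=J^{-1}\xi .
\]
The model is said to hold if $\E(Y\mid X)=\mu$.

The data are $n$ independent copies of $(T\wedge C,D\indic{T\le C},X)$, where $C>0$ is a censoring time. The stratum $Z$ is a function of $X$ with finitely many values, and $G(s\mid z)=\P(C>s\mid Z=z)$. Two numbers $q,g\in(0,1)$ are fixed throughout.

\begin{assumption}\label{ass:indep}
$C$ and $(T,D,X)$ are conditionally independent given $Z$.
\end{assumption}

\begin{assumption}\label{ass:pos}
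Almost surely, $\P(T>t\mid X)\ge q$ and $G(t-\mid Z)\ge g$.
\end{assumption}

The weights are $\hat W_i=\indic{C_i\ge T_i\wedge t}/\hat G(T_i\wedge t-\mid Z_i)$. Here $\hat G$ is the stratified Kaplan--Meier estimate whose risk set at time $s$ consists of those with $T_i>s$ and $C_i\ge s$. For $\lambda\in[0,1]$, let $\hat\beta_\lambda$ solve
\begin{equation}\label{eq:U}
U_{n,\lambda}(\beta):=\sum_{i=1}^n\xi_i\big(\hat W_iY_i-(\lambda\hat W_i+1-\lambda)\mu(\beta;X_i)\big)=0,
\end{equation}
with $\hat\beta_\lambda=0$ if there is no unique root. Individual weighting is $\lambda=1$ and outcome weighting is $\lambda=0$.

To describe the variances, define for $s<t$
\[
u_s=\P(T>s\mid X),\quad m_s=\E(Y\mid T>s,X),\quad d_s=u_s\Var(Y\mid T>s,X).
\]
Let $\nu$ be the measure on $(0,t)$ with distribution function $1/G(s\mid Z)-1$. Its total mass is at most $L:=1/g-1$. Put
\begin{equation}\label{eq:v}
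\begin{gathered}
v_{\mathrm u}=\E((Y-\mu)^2\mid X),\qquad v_*=v_{\mathrm u}+\int d_s\,\nu(\dd s),\\
v_\lambda=v_*+\int u_s(m_s-\lambda\mu)^2\,\nu(\dd s),
\end{gathered}
\end{equation}
where the subscript u stands for uncensored. Let $\Sigma_*=\E(BB\T v_*)$, $\Sigma'_\lambda=\E(BB\T v_\lambda)$ and
\begin{equation}\label{eq:Sigma}
\Sigma_\lambda=\E(BB\T v_{\mathrm u})+\E\int\Var\big(B(Y-\lambda\mu)\mid T>s,Z\big)\P(T>s\mid Z)\,\nu(\dd s).
\end{equation}
By Corollary~1 of \cite{Overgaard2024}, the asymptotic variances of the two weighting approaches under the model are $\Sigma_{ind}=\Sigma_1$ and $\Sigma_{out}=\Sigma_0$. The variance $\Sigma_{pse}$ of the pseudo-observation approach is \eqref{eq:Sigma} with $\E(Y\mid T>s,Z)$ in place of $\lambda\mu$. The matrix $\Sigma_*$ is the lower bound in Observation~1(a) of that paper, and it is the variance under optimal augmentation, which uses the unknown $m_s$. The law of total variance gives $\Sigma_*\le\Sigma_{pse}$ and
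\[
\Sigma_*\le\Sigma_\lambda\le\Sigma'_\lambda,
\]
where matrices are compared in the positive semi-definite order.

For statements that are uniform in $P$, the distribution of $X$ and the functions $\xi$, $Z$, $h$ and $y$ are held fixed. For $\delta>0$, let $\mathcal P^\delta$ consist of the distributions that satisfy Assumptions~\ref{ass:indep} and~\ref{ass:pos} and have $|\beta(P)|\le1/\delta$ and $\E(\xi\xi\T v_{\mathrm u})\ge\delta I$.

\begin{proposition}\label{prop:clt}
Let $\lambda\in[0,1]$ and $\delta>0$. Along any sequence $P_n\in\mathcal P^\delta$,
\[
\Sigma_\lambda(P_n)^{-1/2}\sqrt n\,(\hat\beta_\lambda-\beta(P_n))\to N(0,I)
\]
in distribution, and $\hat\beta_\lambda=\lambda\hat\beta_1+(1-\lambda)\hat\beta_0+o_{\P}(n^{-1/2})$. The standard sandwich estimate for \eqref{eq:U}, which treats the weights as known, equals $\Sigma'_\lambda(P_n)+o_{\P}(1)$.
\end{proposition}

This is proved in the appendix. Efficiency is measured against a benchmark variance $\Omega=\Omega(P)$, and three cases are considered.
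\begin{description}
\item[Case A.] The model holds and $\Omega=\Sigma_*$.
\item[Case B.] The model holds, $h$ is logistic, $Y$ is the risk outcome, and $\Omega=\{\E(\xi\xi\T v_{\mathrm u}^2/v_*)\}^{-1}$.
\item[Case C.] The model need not hold and $\Omega=\Sigma_*$.
\end{description}
The benchmark of case~B results when the factor $\xi$ in the estimating equation is optimized together with the augmentation. It is the semiparametric bound for logistic risk regression; see \cite{Robins1992} and \cite{Martinussen2023}. Only the displayed formulas for $\Omega$ are used in the proofs. Each case has its own weight $\lambda$ and constant $e$:
\begin{equation}\label{eq:constants}
\begin{aligned}
\lambda_A&=\frac{\sqrt g}{\sqrt g+\sqrt q},&\qquad e_A&=\Big(\frac{\sqrt q+\sqrt g}{1+\sqrt{qg}}\Big)^2,\\
\lambda_B&=\frac1{1+\sqrt q},& e_B&=g\Big(\frac{1+\sqrt q}{1+g\sqrt q}\Big)^2,\\
\lambda_C&=\frac{g(1-q)}{q+g-qg},& e_C&=q+g-qg .
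\end{aligned}
\end{equation}

\begin{theorem}\label{thm:upper}
Under Assumptions~\ref{ass:indep} and~\ref{ass:pos}, in each of the three cases and with $\lambda$ and $e$ from \eqref{eq:constants},
\[
\Sigma_\lambda\le\Sigma'_\lambda\le\Omega/e .
\]
In case~A, more generally, every $\lambda\in[0,1]$ satisfies
\begin{equation}\label{eq:general}
\Sigma'_\lambda\le\Big(1+(1-q)(1-g)\max\Big\{\frac{\lambda^2}g,\frac{(1-\lambda)^2}q\Big\}\Big)\Sigma_* .
\end{equation}
\end{theorem}

\begin{proof}
Condition on $X$, fix $s<t$ and drop the subscript $s$. Note that $q\le u\le1$. By \eqref{eq:zero}, $um=\E(Y\indic{s<T\le t}\mid X)$. The Cauchy--Schwarz inequality gives $u^2m^2\le(u-q)(d+um^2)$, that is,
\begin{equation}\label{eq:one}
um^2\le\frac{u-q}q\,d .
\end{equation}
Splitting $v_{\mathrm u}$ according to whether $T>s$ gives
\begin{equation}\label{eq:split}
v_{\mathrm u}-d=u(m-\mu)^2+\E((Y-\mu)^2\indic{T\le s}\mid X).
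\end{equation}
If the model holds, then $\E((Y-\mu)\indic{T\le s}\mid X)=-u(m-\mu)$. Hence $1-u$ times the last term of \eqref{eq:split} is at least $u^2(m-\mu)^2$, and so
\begin{equation}\label{eq:two}
u(m-\mu)^2\le(1-u)(v_{\mathrm u}-d).
\end{equation}
The errors of the two weighting approaches are thus controlled by complementary parts, $d$ and $v_{\mathrm u}-d$, of the variance. Write $m-\lambda\mu=\lambda(m-\mu)+(1-\lambda)m$. For $0<\gamma\le1$, the inequalities \eqref{eq:one} and \eqref{eq:two} and the Cauchy--Schwarz inequality yield
\begin{equation}\label{eq:key}
\begin{aligned}
u(m-\lambda\mu)^2&\le\Big(\lambda^2(1-u)+\frac{\gamma(1-\lambda)^2}q(u-q)\Big)\Big(v_{\mathrm u}-d+\frac d\gamma\Big)\\
&\le(1-q)\max\Big\{\lambda^2,\frac{\gamma(1-\lambda)^2}q\Big\}\Big(v_{\mathrm u}+\Big(\frac1\gamma-1\Big)d\Big).
\end{aligned}
\end{equation}

\emph{Case A.} Take $\gamma=g$ and integrate \eqref{eq:key}. Since
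\begin{equation}\label{eq:int}
\int(v_{\mathrm u}+Ld_s)\,\nu(\dd s)\le Lv_*,
\end{equation}
$v_\lambda$ is at most $v_*$ times the factor in \eqref{eq:general}. This proves \eqref{eq:general}. At $\lambda_A$ the factor is $1+(1-q)(1-g)/(\sqrt q+\sqrt g)^2=1/e_A$.

\emph{Case B.} Take $\gamma=1$ and $\lambda=\lambda_B$. Then \eqref{eq:key} gives $v_\lambda\le v_*+L\alpha v_{\mathrm u}$ with $\alpha=(1-\sqrt q)/(1+\sqrt q)$. As $0\le d_s\le v_{\mathrm u}$, the ratio $x=v_*/v_{\mathrm u}$ lies in $[1,1/g]$, where $gx+1/x\le1+g$. Therefore
\[
gv_\lambda+\frac{v_{\mathrm u}^2}{v_*}\le(1+g+(1-g)\alpha)v_{\mathrm u}=2\kappa v_{\mathrm u},\qquad\kappa=\frac{1+g\sqrt q}{1+\sqrt q}.
\]
In this case $J=\E(\xi\xi\T v_{\mathrm u})$. Multiplying by $BB\T$ and taking expectations gives
\[
g\Sigma'_\lambda\le2\kappa J^{-1}-J^{-1}\Omega^{-1}J^{-1}
=\kappa^2\Omega-(\kappa\Omega-J^{-1})\Omega^{-1}(\kappa\Omega-J^{-1})\le\kappa^2\Omega,
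\]
and $g/\kappa^2=e_B$.

\emph{Case C.} Without the model, \eqref{eq:split} still gives $u(m-\mu)^2\le v_{\mathrm u}-d$. Using this in place of \eqref{eq:two}, with $\gamma=g$,
\[
u(m-\lambda\mu)^2\le\Big(\lambda^2+(1-\lambda)^2\frac{g(1-q)}q\Big)(v_{\mathrm u}+Ld).
\]
At $\lambda=\lambda_C$ the first factor equals $\lambda_C$. By \eqref{eq:int}, $v_\lambda\le(1+L\lambda_C)v_*=v_*/e_C$.
\end{proof}

The main result is that no estimator has a better guarantee. In each case, let $\mathcal Q^\delta$ be the set of distributions in $\mathcal P^\delta$ that belong to that case. Fix a non-zero $a\in\R^p$ and a bounded, continuous, non-decreasing loss $\ell:[0,\infty)\to[0,\infty)$. The worst-case risk of an estimator $\tilde\beta_n$, with errors measured in benchmark standard errors, is
\[
\mathcal R_n(\tilde\beta_n,\delta)=\sup_{P\in\mathcal Q^\delta}\E_P\,\ell\bigg(\frac{\sqrt n\,|a\T(\tilde\beta_n-\beta(P))|}{\sqrt{a\T\Omega(P)a}}\bigg).
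\]
Let $\mathcal N$ be standard normal. An estimator that reached the benchmark uniformly would have limiting risk $\E\ell(|\mathcal N|)$.

\begin{theorem}\label{thm:minimax}
Suppose that the distribution of $X$ is atomless and that $Y$ is the risk outcome or, in cases~A and~C, the time lost outcome. In each case, with $\lambda$ and $e$ from \eqref{eq:constants},
\[
\sup_{\delta>0}\,\liminf_{n\to\infty}\,\inf_{\tilde\beta_n}\mathcal R_n(\tilde\beta_n,\delta)
=\sup_{\delta>0}\,\limsup_{n\to\infty}\mathcal R_n(\hat\beta_\lambda,\delta)
=\E\,\ell\big(|\mathcal N|/\sqrt e\big),
\]
where the infimum is over all estimators. The same holds when $\mathcal Q^\delta$ is restricted to one suitable known censoring distribution $G$, common to all strata. For the risk outcome, every $G$ with $G(t-)=g$ is suitable.
\end{theorem}

One continuous covariate makes $X$ atomless, and it need not enter $\xi$. The least favorable distributions in Theorem~\ref{thm:minimax} change with $n$. For the three original approaches with a given stratification, a single distribution is enough.

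\begin{corollary}\label{cor:fixed}
In case~A of Theorem~\ref{thm:minimax}, for every finite stratification $Z$ and every $\epsilon>0$, there is a distribution in some $\mathcal Q^\delta$ at which $a\T\Sigma_*a\le(e_A+\epsilon)\,a\T\Sigma_{\textup{type}}a$ for all three types \textit{ind}, \textit{out} and \textit{pse}.
\end{corollary}

Both results are proved in the appendix.

\begin{observation}
The two theorems have the following consequences.
\begin{enumerate}[label=(\alph*)]
\item As $q\to0$, $\lambda_A\to1$ and $e_A\to g$. As $g\to0$, $\lambda_A\to0$ and $e_A\to q$. Each weighting approach is therefore the minimax choice in one limit. When $q=g$, the plain average has a quarter of the excess variance that \eqref{eq:general} allows for either approach.
\item The guarantee covers the sandwich limit $\Sigma'_\lambda$. Wald intervals from standard software are thus asymptotically conservative, and at most $e^{-1/2}$ times as long as intervals based on the benchmark.
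\item The ranking of the three approaches depends on when censoring occurs. For the risk outcome, the best possible guarantee depends on the censoring distribution only through $G(t-)$.
\item In cases~A and~C, the proof of Theorem~\ref{thm:upper} bounds $v_\lambda$ by a multiple of $v_*$ at each value of $X$. The matrix inequalities therefore hold for any square integrable function $B$ of $X$, including those arising from non-canonical estimating equations.
\end{enumerate}
\end{observation}

\section{A theoretical example}
\label{sec:example}

A two-group comparison shows the worst cases of the original approaches when no stratification is used. Let $X$ be 0 or 1 with equal probability, $\xi=(1,X)\T$, $h$ logistic and $Y=\indic{T\le t}$. With $a=(0,1)\T$, the target is the log odds ratio. Censoring occurs at $t/2$ with probability $1-g$ and otherwise after $t$, so $\nu$ is a point mass of size $L$ at $t/2$.

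Suppose first that both groups have the same event time distribution, with risk $1-q$. Then $a\T B$ has mean zero and is independent of $T$. Hence $a\T\Sigma_\lambda a=a\T\Sigma'_\lambda a$, and the ratio to $a\T\Sigma_*a$ is $v_\lambda/v_*$. If all events before $t$ occur at $t/4$, then $(u,m,d)=(q,0,0)$ at the censoring time. If they all occur at $3t/4$, then $(u,m,d)=(1,1-q,q(1-q))$. The two ratios are
\[
1+(1-q)(1-g)\frac{\lambda^2}g\qquad\text{and}\qquad1+(1-q)(1-g)\frac{(1-\lambda)^2}q .
\]
So \eqref{eq:general} is sharp for every $\lambda$. In particular, the worst-case efficiencies of the unstratified weighting approaches in case~A are
\[
e_{ind}=\frac g{1-q+qg},\qquad e_{out}=\frac q{1-g+qg},
\]
both strictly below $e_A$.

Suppose next that the events occur at $3t/4$ and that the risks are $r_1=1-q$ and $r_0<r_1$. With $c_x=1/(r_x(1-r_x))$, the variable $a\T B$ equals $2c_1$ in group 1 and $-2c_0$ in group 0. Consequently
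\[
a\T\Sigma_*a=\frac{2(c_0+c_1)}g,\qquad
a\T(\Sigma_{pse}-\Sigma_*)a=\frac L4(r_1-r_0)^2(c_0-c_1)^2 .
\]
The ratio of the second quantity to the first tends to infinity as $r_0\to0$. The unstratified pseudo-observation approach therefore has no positive guarantee in terms of $q$ and $g$ alone. Table~\ref{tab:values} gives some values of the constants.

\begin{table}[htbp]
\centering
\begin{tabular}{ccccccc}
\toprule
$q$&$g$&$e_{ind}$&$e_{out}$&$e_A$&$e_B$&$e_C$\\
\midrule
0.80&0.80&0.95&0.95&0.99&0.98&0.96\\
0.90&0.50&0.91&0.95&0.98&0.87&0.95\\
0.50&0.80&0.89&0.83&0.96&0.95&0.90\\
0.50&0.50&0.67&0.67&0.89&0.80&0.75\\
0.25&0.25&0.31&0.31&0.64&0.44&0.44\\
\bottomrule
\end{tabular}
\caption{Worst-case efficiencies of the unstratified weighting approaches in case~A, and the minimax efficiencies in the three cases. The columns $e_{ind}$ and $e_{out}$ are to be compared with $e_A$.}
\label{tab:values}
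\end{table}

\section{Discussion}
\label{sec:discussion}

The closing question of \cite{Overgaard2024} now has a worst-case answer in two parts. First, at any distribution satisfying the assumptions, the benchmark variance is at least the fraction $e$ of the variance of the combined estimator. For example, if a logistic risk model holds and neither the conditional event probability nor the censoring probability exceeds 20\%, fully efficient estimation saves less than 2.5\% of the variance. Second, under the conditions of Theorem~\ref{thm:minimax}, no method can reduce the worst case of this remaining loss.

The second statement concerns uniform performance without smoothness. In the least favorable distributions of cases~A and~B, the regression model is exactly right, but whether events come early or late varies with $X$ on a scale too fine to be learned. This is compatible with efficiency at each fixed distribution, and with real gains from augmentation when a working model is close to the truth. Nor does the combined estimator beat the three original approaches at every distribution.

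The choice of $\lambda$ uses $q$ and, except in case~B, $g$. A poor guess costs efficiency, as quantified for case~A by \eqref{eq:general}, but Proposition~\ref{prop:clt} holds for every $\lambda\in[0,1]$. Censoring that depends on covariates within strata has not been considered.

\appendix

\section{Technical results and proofs}
\label{sec:appendix}

The first lemma is a version of the usual expansion of Kaplan--Meier-weighted sums that is uniform in the distribution. Its proof uses the redistribution of mass described by \cite{Efron1967}.

\begin{lemma}\label{lem:km}
Let $P_n$ satisfy Assumptions~\ref{ass:indep} and~\ref{ass:pos}, with a fixed distribution of $X$, and let $\phi_i=\phi_n(T_i,D_i,X_i)$ be uniformly bounded vectors. On a suitable probability space,
\[
\sum_{i=1}^n(\hat W_i-1)\phi_i=\sum_{i=1}^n\zeta_i+o_{\P}(\sqrt n),
\]
where the $(T_i,D_i,X_i,\zeta_i)$ are i.i.d.\ for each $n$, the $\zeta_i$ are uniformly bounded, $\E(\zeta_i\mid T_i,D_i,X_i)=0$, and
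\[
\Var(\zeta_i)=\E\int\Var(\phi\mid T>s,Z)\P(T>s\mid Z)\,\nu(\dd s).
\]
Also $\max_i|\hat W_i-W_i|=o_{\P}(1)$, where $W_i$ is the weight based on the true $G$.
\end{lemma}

\begin{proof}
It suffices to treat one stratum of positive probability. All sums below are over that stratum, and conditioning on it is suppressed.

The censoring is first made continuous. Let $K=-\log G$ and $s(x)=\inf\{s:K(s)\ge x\}$. Realize $C_i=s(\varepsilon_i)$, where the $\varepsilon_i$ are standard exponential and independent of each other and of everything else. Put $\tau_i=K(T_i\wedge t-)\le\log(1/g)$. Almost surely, for all $i$ and $j$,
\begin{equation}\label{eq:equiv}
C_j<T_i\wedge t\iff\varepsilon_j<\tau_i .
\end{equation}
For $0\le x<K(t-)$, let $I_i(x)=\indic{\tau_i>x,\varepsilon_i\ge x}$, $R=\sum_iI_i$ and $N_i(x)=\indic{\varepsilon_i\le x,\varepsilon_i<\tau_i}$. In the filtration in which all $(T_i,D_i,X_i)$ are known from the start, the processes $M_i=N_i-\int_0^\cdot I_i(x)\,\dd x$ are orthogonal martingales. Everyone with $T_i>t$ and $C_i\ge t$ stays at risk throughout. Thus, for some $c>0$, $\inf_xR(x)\ge cn$ with probability tending to one. Work on this event; off it, a zero denominator below is read as 1.

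Suppose that $k$ individuals are censored at a time $s<t$ out of a risk set of size $r$. By \eqref{eq:equiv}, $R$ takes the values $r,r-1,\dots,r-k+1$ at their $\varepsilon_j$. The product of the corresponding factors $1-1/R$ is the Kaplan--Meier factor $1-k/r$. Hence
\[
\hat W_i=\indic{\varepsilon_i\ge\tau_i}H(\tau_i),\qquad
H(x)=\prod_{j:\,\varepsilon_j<x\wedge\tau_j}\frac{R(\varepsilon_j)}{R(\varepsilon_j)-1}.
\]
These weights are reached from initial weights of 1 as follows. When $N_j$ jumps at $x$, everyone at risk has weight $H(x)$. The weight of $j$ is set to zero, and those of the others at risk are multiplied by $R/(R-1)$. Put $\bar\phi=\sum_iI_i\phi_i/R$ and $\tilde H=HR/(R-1)$, which are predictable. The step changes the weighted sum of the $\phi_i$ by $-\tilde H(x)(\phi_j-\bar\phi(x))$. Since $\sum_iI_i(\phi_i-\bar\phi)=0$,
\begin{equation}\label{eq:exact}
\sum_i(\hat W_i-1)\phi_i=-\sum_i\int\tilde H(\phi_i-\bar\phi)\,\dd N_i=-\sum_i\int\tilde H(\phi_i-\bar\phi)\,\dd M_i .
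\end{equation}

Uniformly in $x$,
\[
\log H(x)=x+\sum_i\int_0^{x-}R^{-1}\,\dd M_i+O(1/n).
\]
The martingale has predictable variation $O(1/n)$. By Lenglart's inequality \citep[Chapter~II]{Andersen1993}, both $H(x)$ and $\tilde H(x)$ equal $\exp(x)+o_{\P}(1)$ uniformly in $x$. This proves the last claim, because $W_i=\indic{\varepsilon_i\ge\tau_i}\exp(\tau_i)$.

Let $f(x)=\E(\phi\mid\tau>x)$. For each $x$, the sum $\sum_iI_i(x)(\phi_i-f(x))$ has mean zero and variance $O(n)$, uniformly in $x$. It follows that $\int|\bar\phi-f|^2\,\dd x=o_{\P}(1)$. Define
\[
\zeta_i=-\int\exp(x)(\phi_i-f(x))\,M_i(\dd x).
\]
The difference between the right side of \eqref{eq:exact} and $\sum_i\zeta_i$ is a martingale integral with predictable variation $o_{\P}(n)$, so it is $o_{\P}(\sqrt n)$ by Lenglart's inequality. The $\zeta_i$ are bounded, have conditional mean zero, and have variance
\[
\int_0^{K(t-)}\Var(\phi\mid\tau>x)\P(\tau>x)\exp(x)\,\dd x .
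\]
For almost all $x$ in this range, the events $\{\tau>x\}$ and $\{T>s(x)\}$ agree almost surely. The image of $\exp(x)\,\dd x$ under $s(\cdot)$ has distribution function $\exp(K(s))-1$, so it is $\nu$. This gives the stated variance.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:clt}]
With $\beta_n=\beta(P_n)$,
\[
U_{n,\lambda}(\beta_n)=\sum_i\xi_i(Y_i-\mu_i)+\sum_i(\hat W_i-1)\xi_i(Y_i-\lambda\mu_i).
\]
By Lemma~\ref{lem:km}, $J^{-1}U_{n,\lambda}(\beta_n)$ is, up to $o_{\P}(\sqrt n)$, a sum of bounded, centered i.i.d.\ vectors with variance $\Sigma_\lambda(P_n)$. On $\mathcal P^\delta$, the eigenvalues of $J$ and $\Sigma_\lambda$ are bounded away from zero and infinity, so Lindeberg's theorem applies.

The factors $\lambda\hat W_i+1-\lambda$ are non-negative and $h$ is increasing, so $U_{n,\lambda}$ is the gradient of a concave function. By Lemma~\ref{lem:km} and the smoothness of $h$, the Hessian of this function is $-n(J+o_{\P}(1))$, uniformly on any shrinking ball around $\beta_n$. Since the gradient at $\beta_n$ is $O_{\P}(\sqrt n)$, concavity gives, with probability tending to one, a unique root, at distance $O_{\P}(n^{-1/2})$ from $\beta_n$. It satisfies
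\[
\hat\beta_\lambda-\beta_n=n^{-1}J^{-1}U_{n,\lambda}(\beta_n)+o_{\P}(n^{-1/2}).
\]
This proves normality and, as $U_{n,\lambda}$ is affine in $\lambda$, the averaging property.

In the middle factor of the sandwich, $\hat W_i$ and $\hat\beta_\lambda$ may be replaced by $W_i$ and $\beta_n$. The factor is then
\[
\E\big(\xi\xi\T\{(Y-\mu)+(W-1)(Y-\lambda\mu)\}^2\big)+o_{\P}(1).
\]
Given $(T,D,X)$, $W$ has mean 1 and variance $\int\indic{T>s}\,\nu(\dd s)$. The expectation is therefore $\E(\xi\xi\T v_\lambda)$.
\end{proof}

The lower bound rests on the following construction. Let $C$ be independent of everything else, with a survival function $G$ such that $G(t-)=g$, and let $D=1$. Choose $0<s_0<s_1\le t$ such that $y_k=y(s_k,1)>0$, and put $g_k=G(s_k-)$. For both outcomes, $y_1\le y_0\le1$. Let $F(k,\rho)$ be the distribution under which $T=s_k$ with probability $\rho$ and $T=2t$ otherwise. If this is the conditional distribution of $T$ and the fitted mean is $\mu=\eta$, then \eqref{eq:v} gives
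\begin{equation}\label{eq:vtype}
v_*=(y_k\rho-\eta)^2+y_k^2\rho(1-\rho)/g_k .
\end{equation}

Fix $r\in(0,1-q)$ and put $\eta^\circ=ry_1$. For $\eta$ near $\eta^\circ$, two \emph{timing patterns} and a proportion $w$ are defined by
\begin{align*}
&\text{cases A, B:}&&F_{0,\eta}=F(0,\eta/y_0),&&F_{1,\eta}=F(1,\eta/y_1),&&\text{any }w\in(0,1);\\
&\text{case C:}&&F_{0,\eta}=F(1,0),&&F_{1,\eta}=F(1,1-q),&&w=r/(1-q).
\end{align*}
All of them have $\P(T>t)\ge q$. In cases~A and~B, both patterns give $Y$ the mean $\eta$. Let $v^{(k)}$ be the value of \eqref{eq:vtype} for $F_{k,\eta^\circ}$ at $\eta=\eta^\circ$, and set
\[
\underline v=\begin{cases}(1-w)v^{(0)}+wv^{(1)}&\text{in cases A and C},\\
\big((1-w)/v^{(0)}+w/v^{(1)}\big)^{-1}&\text{in case B}.\end{cases}
\]
Under the mixture $(1-w)F_{0,\eta^\circ}+wF_{1,\eta^\circ}$, let $\pi_0=\P(T=s_0)$ and $\pi_1=\P(T=s_1\mid T>s_0)$, and set
\begin{equation}\label{eq:vbar}
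\bar v=\frac{\pi_0(1-\pi_0)(y_0-y_1\pi_1)^2}{g_0}+\frac{y_1^2(1-\pi_0)\pi_1(1-\pi_1)}{g_1}.
\end{equation}
The two numerators add up to $\Var(Y)$, and the second is $d_s$ for $s_0\le s<s_1$. So $\bar v$ is the value of $v_*$ for the mixture.

\begin{lemma}\label{lem:path}
There is a smooth function $w(\eta)$ near $\eta^\circ$, with $w(\eta^\circ)=w$, such that
\[
\bar F_\eta=(1-w(\eta))F_{0,\eta}+w(\eta)F_{1,\eta}
\]
gives $Y$ the mean $\eta$, and one censored observation from $\bar F_\eta$ has Fisher information $1/\bar v$ about $\eta$ at $\eta^\circ$.
\end{lemma}

\begin{proof}
Parametrize the distributions on $\{s_0,s_1,2t\}$ by $(\pi_0,\pi_1)$. An individual is censored before $s_0$, has the event at $s_0$, is censored in $[s_0,s_1)$, has the event at $s_1$, or is known to have $T>s_1$. Up to factors free of $\pi$, the likelihoods are
\[
1,\quad\pi_0,\quad1-\pi_0,\quad(1-\pi_0)\pi_1,\quad(1-\pi_0)(1-\pi_1).
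\]
The information matrix $\iota$ is diagonal with entries $g_0/(\pi_0(1-\pi_0))$ and $g_1(1-\pi_0)/(\pi_1(1-\pi_1))$. The mean $\eta=y_0\pi_0+y_1(1-\pi_0)\pi_1$ has gradient $\dot\eta=(y_0-y_1\pi_1,\,y_1(1-\pi_0))\T$, so $\dot\eta\T\iota^{-1}\dot\eta=\bar v>0$.

In cases~A and~B, move from the given mixture along the line with direction $\iota^{-1}\dot\eta$. At the starting point, the information along this line and the derivative of the mean both equal $\bar v$. Reparametrizing by the mean gives information $1/\bar v$. Each distribution on the line has the required form with $w(\eta)=y_1(1-\pi_0)\pi_1/\eta$.

In case~C, keep $\pi_0=0$ and take $\pi_1=\eta/y_1$ and $w(\eta)=\pi_1/(1-q)$. The information is $g_1/(y_1^2\pi_1(1-\pi_1))=1/\bar v$.
\end{proof}

\begin{lemma}\label{lem:lower}
Suppose that the distribution of $X$ is atomless. For each choice of $G$, $s_0$, $s_1$, $r$ and $w$ as above, there is a $\delta>0$ such that every estimator sequence satisfies
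\[
\liminf_{n\to\infty}\mathcal R_n(\tilde\beta_n,\delta)\ge\E\,\ell\big(|\mathcal N|\sqrt{\bar v/\underline v}\big),
\]
even if $\mathcal Q^\delta$ is restricted to the censoring distribution $G$.
\end{lemma}

\begin{proof}
Let $\beta^\circ=(h^{-1}(\eta^\circ),0,\dots,0)\T$ and $\Gamma=h'(h^{-1}(\eta^\circ))^{-2}Q^{-1}$. For $b$ near $\beta^\circ$, $\mu(b;x)$ is uniformly near $\eta^\circ$. Let $\bar P_b$ be the distribution under which $T$ given $X=x$ follows $\bar F_{\mu(b;x)}$. The likelihood factors that occur are smooth in $b$, bounded away from zero, and have bounded derivatives. The observed-data model is therefore differentiable in quadratic mean. By Lemma~\ref{lem:path} and the chain rule, its inverse information at $\beta^\circ$ is $\bar v\,\Gamma$.

Put $\sigma^2=\underline v\,a\T\Gamma a$ and $b_n=\beta^\circ+\theta/\sqrt n$ for $\theta\in\R^p$. For such a model, the local asymptotic minimax theorem \citep[Theorem~8.11]{Vaart1998} states that every estimator sequence satisfies
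\begin{equation}\label{eq:lam}
\sup_\Theta\,\liminf_{n\to\infty}\,\max_{\theta\in\Theta}\E_{\bar P_{b_n}}\ell\Big(\frac{\sqrt n|a\T(\tilde\beta_n-b_n)|}\sigma\Big)\ge\E\,\ell\big(|\mathcal N|\sqrt{\bar v/\underline v}\big),
\end{equation}
where $\Theta$ ranges over the finite subsets of $\R^p$. It remains to show, for each fixed $\theta$, that $\mathcal R_n$ is at least the expectation on the left minus $o(1)$.

Partition the covariate space into $n^3$ cells of equal probability. Attach independent uniform variables $\omega_j$ on $(0,1)$ to the cells. For $x$ in cell $j$, let $k(x)=\indic{\omega_j\le w(\mu(b_n;x))}$. Let $P_{n,\omega}$ be the distribution under which $T$ given $X=x$ follows $F_{k(x),\mu(b_n;x)}$. This random distribution has two properties.

First, if $X_1,\dots,X_n$ fall in different cells, averaging over $\omega$ makes the $T_i$ conditionally independent with distributions $\bar F_{\mu(b_n;X_i)}$. The average of the product measures $P_{n,\omega}^n$ is thus within total variation distance $\binom n2n^{-3}\le1/n$ of $\bar P_{b_n}^n$.

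Second, let $f_0$ and $f_1$ be uniformly bounded functions, possibly depending on $n$, and let $\E_X$ denote integration over $X$ alone. Then $\E_Xf_{k(X)}(X)$ is a sum of $n^3$ independent terms of size $O(n^{-3})$. With $w_n(x)=w(\mu(b_n;x))$, Chebyshev's inequality gives
\begin{equation}\label{eq:conc}
\E_Xf_{k(X)}(X)=\E_X\big((1-w_n(X))f_0(X)+w_n(X)f_1(X)\big)+O_{\P}(n^{-3/2}),
\end{equation}
where the probability refers to $\omega$.

In cases~A and~B, the model holds exactly under every $P_{n,\omega}$, with parameter $b_n$. In case~C, \eqref{eq:conc} shows that the expectation of $\xi Y$ under $P_{n,\omega}$ is $\Psi(b_n)+O_{\P}(n^{-3/2})$, where $\Psi(b)=\E(\xi h(b\T\xi))$. The map $\Psi$ is a local diffeomorphism at $\beta^\circ$. So in all cases the target exists with probability tending to one, and
\[
\beta(P_{n,\omega})=b_n+O_{\P}(n^{-3/2}).
\]
The fitted mean therefore tends to $\eta^\circ$ uniformly in $x$. By \eqref{eq:vtype}, $v_*(x)-v^{(k(x))}\to0$ uniformly in $x$, in probability. In case~B, also $v_{\mathrm u}(x)\to\eta^\circ(1-\eta^\circ)=h'(h^{-1}(\eta^\circ))$. Apply \eqref{eq:conc} with $f_k=\xi\xi\T v^{(k)}$, or with $f_k=\xi\xi\T/v^{(k)}$ in case~B. This yields
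\begin{equation}\label{eq:bench}
\Omega(P_{n,\omega})\to\underline v\,\Gamma\quad\text{in probability}.
\end{equation}
Moreover, $v_{\mathrm u}\ge q\mu^2$ by \eqref{eq:zero}. Hence $P_{n,\omega}\in\mathcal Q^\delta$ with probability tending to one, for a $\delta$ that does not depend on $\theta$.

Now bound the supremum in $\mathcal R_n$ from below by the average over $\omega$. Since $\ell$ is bounded, the values of $\omega$ with $P_{n,\omega}\notin\mathcal Q^\delta$ contribute $o(1)$. Since $\ell$ is also continuous and monotone,
\[
\sup_x\big|\ell(\rho|x+\epsilon|)-\ell(|x|)\big|\to0\quad\text{as }(\rho,\epsilon)\to(1,0).
\]
The target may therefore be replaced by $b_n$, and $a\T\Omega a$ by $\sigma^2$, at a cost of $o(1)$. The loss then no longer depends on $\omega$. By the total variation bound, its average is the expectation in \eqref{eq:lam} up to $o(1)$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:minimax}]
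Along any sequence $P_n\in\mathcal Q^\delta$, Theorem~\ref{thm:upper} gives $a\T\Omega a\ge e\,a\T\Sigma_\lambda a$. Proposition~\ref{prop:clt} and the monotonicity of $\ell$ then show that
\[
\limsup_{n\to\infty}\mathcal R_n(\hat\beta_\lambda,\delta)\le\E\ell(|\mathcal N|/\sqrt e).
\]

For the lower bound, apply Lemma~\ref{lem:lower} to estimators whose risks are within $1/n$ of the infimum. It suffices to make $\bar v/\underline v$ arbitrarily close to $1/e$. For the risk outcome and any $G$ with $G(t-)=g$, take $s_1=t$ and let $s_0\downarrow0$. For the time lost outcome, let $C$ equal $t/2$ with probability $1-g$ and $t$ otherwise, take $s_0=t/2$ and let $s_1\downarrow s_0$. In both situations, $(y_0/y_1,g_0,g_1)\to(1,1,g)$. For fixed $r$ and $w$, the ratio $\bar v/\underline v$ is a continuous function of this triple. It may therefore be computed with $y_0=y_1=g_0=1$ and $g_1=g$.

In cases~A and~B, let $r\uparrow1-q$. Then \eqref{eq:vtype} and \eqref{eq:vbar} tend to
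\[
v^{(0)}=q(1-q),\qquad v^{(1)}=\frac{q(1-q)}g,\qquad
\bar v=q(1-q)\Big(1+\frac{Lw}{q+w(1-q)}\Big).
\]
In case~A, choose $w=\sqrt{qg}/(1+\sqrt{qg})$, so that $w/(q+w(1-q))=\lambda_A$. Then
\[
\frac{\bar v}{\underline v}=\frac{1+L\lambda_A}{1+Lw}
=\frac{1+\sqrt{qg}}{\sqrt g(\sqrt q+\sqrt g)}\cdot\frac{\sqrt g(1+\sqrt{qg})}{\sqrt q+\sqrt g}=\frac1{e_A}.
\]
In case~B, choose $w=\sqrt q/(1+\sqrt q)$, so that $w/(q+w(1-q))=\lambda_B$. Then
\[
\frac{\bar v}{\underline v}=(1+L\lambda_B)(1-w+wg)=\frac{1+g\sqrt q}{g(1+\sqrt q)}\cdot\frac{1+g\sqrt q}{1+\sqrt q}=\frac1{e_B}.
\]
In case~C, $\bar v=r(1-r)/g$ and $\underline v=r(1-r)+Lrq$. As $r\downarrow0$, their ratio tends to $1/(g+(1-g)q)=1/e_C$.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:fixed}]
Choose the construction of case~A with $\underline v/\bar v<e_A+\epsilon$, and take $\theta=0$ in the proof of Lemma~\ref{lem:lower}. The functions $\mu$ and $B$ are then the same under $P_{n,\omega}$ and $\bar P_{\beta^\circ}$. Since $T$ takes three values, \eqref{eq:Sigma} shows that each $\Sigma_{\textup{type}}$ is a continuous function of the finitely many expectations of $\indic{Z=z,T=s}$ multiplied by $1$, $B$ or $BB\T$. By \eqref{eq:conc}, in probability,
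\[
\Sigma_{\textup{type}}(P_{n,\omega})\to\Sigma_{\textup{type}}(\bar P_{\beta^\circ})\ge\Sigma_*(\bar P_{\beta^\circ})=\bar v\,\Gamma .
\]
By \eqref{eq:bench}, $\Sigma_*(P_{n,\omega})\to\underline v\,\Gamma$. Some $P_{n,\omega}$ therefore has the required property for all three types.
\end{proof}

\end{document}
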